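# On the Parameters for Which the Douglas-Rachford Splitting Method Converges Strongly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space, and suppose that $A+B$ has a zero. Let $\Lambda(A,B)$ be the set of parameters $\lambda>0$ for which Douglas-Rachford splitting converges in norm from every starting point. We show that in a separable space $\Lambda(A,B)$ is a $G_\delta$ set, and that in $\ell^2$ *every* $G_\delta$ subset of $(0,\infty)$ occurs. For instance, the method may converge strongly exactly when $\lambda$ is irrational. One can take $A$ to be a skew linear operator of rank two, with $B$ either Lipschitz continuous or a subdifferential. The examples come from a smooth convex function for which strong convergence of the proximal point algorithm depends on the weight that the inner product gives to a single coordinate. By contrast, $\Lambda(A,B)$ is empty or all of $(0,\infty)$ if both operators are subdifferentials, or if one of them is cocoercive or strongly monotone.

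**Key Words:** Monotone Operators, Splitting Operator, Strong Convergence, Proximal Point Algorithm, Partial Inverses

## 1. Introduction

The Douglas-Rachford method of Lions and Mercier (1979) seeks a zero of $A+B$ using the resolvents of $\lambda A$ and $\lambda B$, where the user chooses $\lambda>0$. Eckstein and Bertsekas (1989) identified it with the proximal point algorithm (Rockafellar 1976) for a *splitting operator* $S_{\lambda,A,B}$. Their analysis separates two kinds of parameters. Proximal stepsizes and relaxation factors belong to the algorithm, whereas $\lambda$ belongs to the operator. The distinction is immaterial for weak convergence, which holds for every $\lambda$ once a solution exists. We ask whether it matters for strong convergence: *for which $\lambda$ does the method converge in norm from every starting point?*

Strong convergence is known to fail in general. Güler (1991) showed this for the proximal point algorithm, building on an example of Baillon (1978). Bauschke, Matoušková and Reich (2004) derived further examples from the alternating projections of Hundal (2004). Bùi and Combettes (2020) gave a counterexample for Douglas-Rachford splitting with $\lambda=1$. Bùi, Luo and Wang (2026) gave one with two normal cone operators, for which the recursion does not involve $\lambda$. We know of no earlier example in which strong convergence holds for one value of $\lambda$ and fails for another.

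Our main result, Theorems 1 and 4 together, is that the sets of good parameters arising in $\ell^2$ are exactly the $G_\delta$ sets, that is, the countable intersections of open sets. Thus the good parameters may form a single point, a Cantor set, or the complement of any countable set. This already happens when $A$ is a skew operator of rank two. It also happens for Spingarn's (1983) method of partial inverses applied to a hyperplane and a Lipschitz operator. Moreover, strong convergence of the unsplit proximal point algorithm for $A+B$ can be prescribed independently, so splitting can create strong convergence as well as destroy it.

The central step concerns the proximal point algorithm for a smooth convex function in the norms $(\|x\|^2+\lambda^2\langle e,x\rangle^2)^{1/2}$, where $e$ is a fixed vector. All these norms agree asymptotically along a weakly null sequence, so one might expect them to behave alike. Nevertheless, the weights that give strong convergence can form any $G_\delta$ set. The construction borrows the use of widely separated time scales from Baillon, and from Hundal the observation that many projections through small angles lose little norm. The new ingredient is a way of using one coordinate infinitely often, with vanishing amplitude, to measure $\lambda$.

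We also give conditions under which the parameters are irrelevant. Here we use the restarting argument of Passty (1981) and Miyadera and Kobayasi (1982), who compared proximal sequences with continuous trajectories, as did Güler for subdifferentials. Peypouquet and Sorin (2010) survey that subject.

Section 2 fixes notation and shows that the good parameters form a $G_\delta$ set. Section 3 proves that stepsizes and relaxation factors in compact admissible ranges do not affect strong convergence. Section 4 contains the construction, and Section 5 applies it to splitting methods. Section 6 treats special cases in which all values of $\lambda$ behave alike.

## 2. Splitting Operators and Strong Convergence

Throughout, $\mathcal H$ is a real Hilbert space. We identify operators with their graphs, and write $J_T=(I+T)^{-1}$ and $r_+=\max\{r,0\}$. We use the following results of Eckstein and Bertsekas (1989, Theorems 3–7 and their proofs).

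Let $T$ be maximal monotone and have a zero. The *generalized proximal point algorithm* is

$$z^{k+1}=(1-\rho_k)z^k+\rho_kJ_{c_kT}(z^k),\qquad \inf c_k>0,\quad 0<\inf\rho_k\le\sup\rho_k<2. \tag{1}$$

Each step is nonexpansive and fixes the zeroes of $T$. The iterates converge weakly to a zero, and $\sum\|z^k-J_{c_kT}(z^k)\|^2<\infty$. Weak convergence persists if the resolvents are evaluated with summable errors.

Let $A$ and $B$ be maximal monotone, and assume from now on that $A+B$ has a zero. The splitting operator

$$S_\lambda=S_{\lambda,A,B}=\{(v+\lambda b,\ u-v)\mid (u,b)\in B,\ (v,a)\in A,\ v+\lambda a=u-\lambda b\} \tag{2}$$

is maximal monotone. Its zeroes are the points $u+\lambda b$ with $b\in Bu$ and $-b\in Au$. Its resolvent is the Douglas-Rachford map

$$G_\lambda=J_{\lambda A}\circ(2J_{\lambda B}-I)+I-J_{\lambda B}.$$

*Generalized* Douglas-Rachford splitting is an instance of (1) with $T=S_\lambda$, $c_k=1$ and summable errors.

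Call an iteration *norm-convergent* if it converges in norm from every starting point. For iterations made of nonexpansive maps, it suffices to check a dense set of starting points. Call $T$ norm-convergent if the iteration $z^{k+1}=J_T(z^k)$ is, and put

$$\Lambda(A,B)=\{\lambda>0\mid S_{\lambda,A,B}\text{ is norm-convergent}\}.$$

**Theorem 1.** If $\mathcal H$ is separable, then $\Lambda(A,B)$ is a $G_\delta$ set.

*Proof.* Let $\{z_i\}$ be dense in $\mathcal H$. Let $U_{i,n}$ be the set of $\lambda$ such that

$$\|G_\lambda^k(z_i)-u-\lambda b\|<1/n$$

for some $k$ and some $(u,b)$ with $b\in Bu$, $-b\in Au$. Resolvents are jointly continuous in the parameter and the argument, so $U_{i,n}$ is open. An orbit of $G_\lambda$ that enters a ball centered at a zero of $S_\lambda$ stays there. Hence the orbit of $z_i$ converges in norm if and only if $\lambda\in\bigcap_nU_{i,n}$. Therefore $\Lambda(A,B)=\bigcap_{i,n}U_{i,n}$. ■

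## 3. Comparing Generalized Proximal Point Algorithms

The next lemma is a discrete relative of the classical estimate for two Yosida approximations (Brézis 1973). Its bound involves only one of the two sequences.

**Lemma 1.** Let $z^{k+1}=z^k-\gamma_ky^k$ and $\tilde z^{l+1}=\tilde z^l-\tilde\gamma_l\tilde y^l$, where $\tilde z^0=z^0$, $\gamma_k,\tilde\gamma_l\in(0,C]$ and $\sum\gamma_k=\sum\tilde\gamma_l=\infty$. Suppose that, for some $\delta>0$ and $d_k\ge0$,

$$\langle y^k-\tilde y^l,z^k-\tilde z^l\rangle\ge(\tfrac12\tilde\gamma_l+\delta)\|\tilde y^l\|^2-d_k\qquad\forall\,k,l. \tag{3}$$

If $\tilde z^l\to\tilde z$ in norm, then

$$\limsup_{k\to\infty}\|z^k-\tilde z\|^2\le 2C\sum_k\big(d_k+(C+C^2/\delta)\|y^k\|^2\big).$$

*Proof.* We may assume that the right side is finite. Put $t_k=\sum_{i<k}\gamma_i$, and interpolate linearly with $z(t_k)=z^k$. Define $\tilde t_l$ and $\tilde z(t)$ likewise. At a time $t=t_k+r=\tilde t_l+\tilde r$, with $0<r<\gamma_k$ and $0<\tilde r<\tilde\gamma_l$,

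$$\begin{aligned}
\frac{d}{dt}\tfrac12\|z(t)-\tilde z(t)\|^2&=-\langle y^k-\tilde y^l,z^k-\tilde z^l\rangle+\langle y^k-\tilde y^l,ry^k-\tilde r\tilde y^l\rangle\\
&\le d_k+(C+C^2/\delta)\|y^k\|^2+(\tilde r-\tfrac12\tilde\gamma_l)\|\tilde y^l\|^2 .
\end{aligned}$$

Here we used $2C\|y^k\|\|\tilde y^l\|\le\delta\|\tilde y^l\|^2+(C^2/\delta)\|y^k\|^2$. The last term in the display has integral zero over $[\tilde t_l,\tilde t_{l+1}]$. So the stated bound holds for $\|z(\tilde t_l)-\tilde z^l\|^2$, for every $l$. Each $t_k$ is within $C$ of some $\tilde t_l$, and $y^k\to0$, so the conclusion follows. ■

We use the lemma by *restarting*. Suppose that $\sum(d_k+\|y^k\|^2)<\infty$ and that the second sequence comes from a norm-convergent method. Start that method at $z^j$, and compare it with the tail $\{z^{j+k}\}_k$. The bound tends to zero as $j\to\infty$, so $\{z^k\}$ is a Cauchy sequence.

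For a bounded monotone linear operator $\Gamma$, let

$$T^\Gamma=(T^{-1}+\Gamma)^{-1}=\{(x+\Gamma y,y)\mid(x,y)\in T\}.$$

If $T$ is maximal monotone, then so is $T^\Gamma$, and the two have the same zeroes.

**Theorem 2.** Let $T$ be maximal monotone and have a zero.

(i) If $\sup c_k<\infty$, then (1) is norm-convergent if and only if $T$ is. In that case (1) also converges in norm in the presence of summable errors.

(ii) For every bounded monotone linear $\Gamma$, the operator $T^\Gamma$ is norm-convergent if and only if $T$ is.

*Proof.* Applied to $T^\Gamma$, with bounded stepsizes, (1) takes the form

$$z^{k+1}=z^k-\gamma_ky^k,\qquad\gamma_k=\rho_kc_k,\qquad(z^k-c_ky^k-\Gamma y^k,\ y^k)\in T,$$

and $\sum\|y^k\|^2<\infty$. Take a second method of this form, marked by tildes. Monotonicity of $T$, $\Gamma$ and $\tilde\Gamma$ gives, for some constant $C_1$,

$$\begin{aligned}
\langle y^k-\tilde y^l,z^k-\tilde z^l\rangle&\ge\langle y^k-\tilde y^l,(c_kI+\Gamma)y^k-(\tilde c_lI+\tilde\Gamma)\tilde y^l\rangle\\
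&\ge\tilde c_l\|\tilde y^l\|^2-C_1\|y^k\|\|\tilde y^l\|.
\end{aligned}$$

Since $\tilde c_l-\frac12\tilde\gamma_l$ is bounded below by a positive number, (3) holds with $d_k$ a constant multiple of $\|y^k\|^2$. By restarting, norm-convergence of the second method implies that of the first. Their roles are symmetric, so both equivalences follow.

Finally, a sequence computed with errors $\varepsilon_k$ stays within $2\sum_{k\ge j}\varepsilon_k$ of the exact sequence started at its $j$th term with the remaining parameters. If $T$ is norm-convergent, all these exact sequences converge in norm, and the inexact one is Cauchy. ■

**Corollary 2.1.** For any relaxation factors allowed in (1), generalized Douglas-Rachford splitting is norm-convergent if and only if $\lambda\in\Lambda(A,B)$.

When $A$ is skew, changing $\lambda$ amounts to changing the inner product.

**Corollary 2.2.** Let $A$ be bounded and linear, with $A^*=-A$. Then $\lambda\in\Lambda(A,B)$ if and only if the following iteration is norm-convergent:

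$$(I+\lambda^2A^*A)(u^k-u^{k+1})\in\lambda(A+B)u^{k+1}. \tag{4}$$

*Proof.* The sum $A+B$ is maximal monotone, and $I-\lambda A$ is invertible with adjoint $I+\lambda A$. Hence

$$T=\{((I-\lambda A)u,\ \lambda(I+\lambda A)^{-1}r)\mid(u,r)\in A+B\}$$

is maximal monotone. The substitution $z^k=(I-\lambda A)u^k$ turns $z^{k+1}=J_T(z^k)$ into (4). In (2), put $y=u-v$. Then

$$(I+\lambda A)y=\lambda(Au+b),\qquad v+\lambda b=(I-\lambda A)u+\lambda Ay .$$

Thus $S_\lambda=T^{\lambda A}$, and Theorem 2(ii) applies. ■

## 4. Reweighting a Single Coordinate

Let $X=\mathbb R^3\times\ell^2$, with points $x=(w,t)$, and let $e$ be the unit vector with $\langle e,x\rangle=w_1$. For $\lambda\ge0$, define a positive diagonal operator $Q_\lambda$ and a norm by

$$\|x\|_\lambda^2=\langle x,Q_\lambda x\rangle=\|x\|^2+\lambda^2w_1^2 .$$

For a differentiable convex function $f$ and $c>0$, let

$$P^f_{\lambda,c}(x)=\arg\min_{x'}\{cf(x')+\tfrac12\|x'-x\|_\lambda^2\}.$$

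This point is the solution $x'$ of $Q_\lambda(x-x')=c\nabla f(x')$. The map is nonexpansive for $\|\cdot\|_\lambda$. We often omit its subscripts. All projections in this section are taken in the norm $\|\cdot\|_\lambda$.

**Theorem 3.** For every $G_\delta$ set $D\subseteq[0,\infty)$ there is a convex function $f$ on $X$, with nonexpansive gradient and unique minimizer $0$, such that for all $\lambda\ge0$ and $c>0$ the iteration $x^{k+1}=P^f_{\lambda,c}(x^k)$ is norm-convergent if and only if $\lambda\in D$.

The function will be a quadratic penalty for a list of linear inequalities. We first show that suitable weights make the algorithm enforce these inequalities one at a time.

Let $\ell_1,\ell_2,\dots$ be linear functionals of norm one, each involving finitely many coordinates. Given weights $\epsilon_j>0$, put

$$f_j=\tfrac12\sum_{i\le j}\epsilon_i(\ell_i)_+^2,\qquad f=\tfrac12\sum_{i}\epsilon_i(\ell_i)_+^2,\qquad C_j=\{x\mid\ell_1(x)\le0,\dots,\ell_j(x)\le0\}.$$

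The map $P^{f_j}$ acts on only finitely many coordinates. Its iterates from $x$ therefore converge in norm to a point $\Pi_j(x)\in C_j$, and $\|\Pi_j(x)\|_\lambda\le\|x\|_\lambda$.

**Lemma 2.** (i) If $x\in C_{j-1}$, and the projection $x'$ of $x$ onto $\{\ell_j\le0\}$ also lies in $C_{j-1}$, then $\Pi_j(x)=x'$.

(ii) There are weights with $\sum\epsilon_j\le1$ and positive integers $n_j$ such that

$$\|(P^f)^{n_j+\dots+n_l}(x)-\Pi_l\cdots\Pi_j(x)\|_\lambda\le2^{2-j}\|x\|_\lambda \tag{5}$$

for all $x\in X$, $l\ge j$ and $(\lambda,c)\in\Omega_j=[0,j]\times[1/j,j]$. The same estimate holds with $f_l$ in place of $f$.

*Proof.* (i) The proximal iterates for the single term $\frac12\epsilon_j(\ell_j)_+^2$ move along the segment from $x$ to $x'$ and converge to $x'$. The gradient of $f_{j-1}$ vanishes on this segment, so they are also the iterates for $f_j$.

(ii) Take $\epsilon_1=1/2$, and suppose that $\epsilon_1,\dots,\epsilon_j$ have been chosen. The $\|\cdot\|_\lambda$-distance from $(P^{f_j})^n(x)$ to $C_j$ is continuous in $(\lambda,c,x)$ and decreases to zero. Twice this distance bounds the distance to $\Pi_j(x)$. Only finitely many coordinates matter, and the maps are positively homogeneous. Dini's theorem therefore gives $n_j$ with

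$$\|(P^{f_j})^{n_j}(x)-\Pi_j(x)\|_\lambda\le2^{-j}\|x\|_\lambda\qquad\forall\,x\in X,\ (\lambda,c)\in\Omega_j .$$

Choose $\epsilon_{j+1}\le\epsilon_j/2$ so that $2jn_j\epsilon_{j+1}\le2^{-j}$.

Once all weights are chosen, $\|\nabla(f-f_j)(x)\|\le2\epsilon_{j+1}\|x\|$. If $x'=P^f(x)$, then $x'=P^{f_j}(x-cQ_\lambda^{-1}\nabla(f-f_j)(x'))$. Hence

$$\|P^f(x)-P^{f_j}(x)\|_\lambda\le2c\,\epsilon_{j+1}\|x\|_\lambda. \tag{6}$$

It follows that $\|(P^f)^{n_j}(x)-\Pi_j(x)\|_\lambda\le2^{1-j}\|x\|_\lambda$ on $\Omega_j$. By nonexpansiveness, the errors for the indices $j,\dots,l$ add, giving (5). The argument for $f_l$ is identical. ■

Next we encode a $G_\delta$ set by intervals. That such sets are divergence sets of series of nonnegative continuous functions is classical, but we need terms of a particular shape.

**Lemma 3.** Let $E\subseteq(0,1)$ be a $G_\delta$ set. There are numbers $0\le\alpha_n\le\alpha_n'\le1$ such that the functions $\psi_n(\theta)=((\theta-\alpha_n)(\alpha_n'-\theta))_+$ satisfy

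$$\sum_n\psi_n(\theta)^2=\infty\iff\theta\in E .$$

If $E$ is open, all $\psi_n$ may be taken to vanish outside $E$.

*Proof.* Write $E=\bigcap U_m$ for a decreasing sequence of open subsets of $(0,1)$, taking $U_m=E$ if $E$ is open. For each component $(a,b)$ of $U_m$, put $s_i=a+(b-a)/(1+2^{-i})$ for $i\in\mathbb Z$. Consecutive gaps between these points have ratio between $1/2$ and $2$.

List each interval $(s_{i-1},s_{i+2})$, of length $L$ say, $\lceil L^{-4}\rceil$ times. Its function $\psi$ is at most $L^2/4$ everywhere, and at least $L^2/49$ on $[s_i,s_{i+1}]$. No point lies in more than three distinct intervals. So the terms $\psi^2$ coming from $U_m$ have sum between $7^{-4}$ and $1$ on $U_m$, and vanish elsewhere.

Combine the lists for all $m$, padding with empty intervals if necessary. The total diverges exactly at the points lying in infinitely many $U_m$. ■

We now describe the inequalities. Let $\mathbf 1_k\in\ell^2$ have $k$ leading ones, followed by zeroes. The inequalities drive $t$ through the directions $\mathbf 1_k/\sqrt k$, which tend weakly to zero, and they do so with almost no loss of norm. Meanwhile $w$ repeatedly computes the number

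$$\theta=\theta(\lambda)=\frac{1+\lambda^2}{2+\lambda^2},$$

and norm is lost when $\theta$ fails a test. Each inequality that acts on $w$ is later relaxed by the growth of a new coordinate of $t$, so that $w$ can be used again.

The map $\theta$ is a homeomorphism of $[0,\infty)$ onto $[1/2,1)$. Apply Lemma 3 to a $G_\delta$ set $E$ with $E\cap[1/2,1)=\theta(D)$. Put

$$\nu_k=(\log(k+2))^{-1/2},\qquad m_k(x)=(t_1+\dots+t_k)/k .$$

The inequalities come in *rounds* $k=1,2,\dots$, and round $k$ is a *test* if $k\equiv3\pmod 9$. The sum of $\nu_k^2/k$ over the tests diverges. Divide the tests into consecutive groups, on each of which this sum lies in $[1,2]$. Give the tests of the $n$th group the pair $(\alpha,\alpha')=(\alpha_n,\alpha_n')$.

To round $k$ we attach an affine function $h_k(\omega)=\langle g_k,\omega\rangle-\beta_k$ on $\mathbb R^3$. In each *cycle* of nine rounds, these functions are, in order,

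$$1-\omega_1-\omega_2,\quad 1-\omega_1-\omega_3,\quad(\alpha+\alpha')\omega_2-\omega_3-\alpha\alpha',\quad\omega_1,\ -\omega_1,\ \omega_2,\ -\omega_2,\ \omega_3,\ -\omega_3 .$$

Thus $1\le\|g_k\|\le3$ and $|\beta_k|\le1$. Let $\pi_k$ be the projection of $\mathbb R^3$ onto $\{h_k\le0\}$.

Given a linear functional $p$ and numbers $\sigma'>\sigma''$, a *sweep* of $p$ from $\sigma'$ to $\sigma''$ in $N$ steps is the list

$$p(x)\le\sigma_i\,m_k(x),\qquad\sigma_i=\sigma'+\tfrac iN(\sigma''-\sigma'),\qquad i=1,\dots,N .$$

Projecting onto these half-spaces in turn is an instance of Moreau's (1977) catching-up algorithm.

Our list starts with the six inequalities $\pm w_i\le3t_1$. It continues with the rounds, round $k$ consisting of:

(R1) the sweep of $\langle g_k,w\rangle-10\nu_kt_{k+1}$ from $10\nu_k$ to $\beta_k\nu_k$, in one step if round $k$ is a test and in $k$ steps otherwise;

(R2) the sweep of $-t_{k+1}$ from $0$ to $-1$ in $k$ steps;

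(R3) the inequality $t_{k+1}\le m_k(x)$.

Normalize these inequalities as $\ell_j\le0$, and let $f$ be given by Lemma 2. Let $j(k)$ be the number of inequalities preceding round $k$. Then

$$\{t_1=\dots=t_k,\ \|w\|\le3\nu_kt_1\}\ \subseteq\ C_{j(k)}\ \subseteq\ \{t_1=\dots=t_k,\ \max_i|w_i|\le3t_1\}. \tag{7}$$

The second inclusion holds because (R2) and (R3) of round $i$ force $t_{i+1}=m_i(x)$. For the first, only (R1) needs checking, and for $i<k$ we have $\langle g_i,w\rangle-10\nu_it_1\le-\nu_it_1\le\beta_i\nu_it_1$. The only constant sequence in $\ell^2$ is zero, so $0$ is the unique minimizer of $f$.

Call $x=(\nu_ks\omega,\ s\mathbf 1_k)$, with $s>0$, a *state of order $k$* with *reading* $\omega\in\mathbb R^3$. In the next lemma and in the estimates drawn from it, the implied constants and the meaning of "large $k$" depend only on an upper bound for $\lambda$.

**Lemma 4.** Let $k$ be large, and let $x$ be a state of order $k$ whose reading satisfies $\|\omega\|,\|\pi_k\omega\|\le5/2$. The maps $\Pi_j$ of round $k$, applied in order, carry $x$ to a state of order $k+1$ with reading $\pi_k\omega+O(\nu_k^2)$. They multiply $\|x\|_\lambda^2$ by $1-r_k$, where

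$$r_k=\begin{cases}K_k\,\nu_k^2k^{-1}h_k(\omega)_+^2+O(k^{-2})&\text{in a test,}\\ O(k^{-2})&\text{otherwise,}\end{cases}$$

and $K_k$ lies between two positive constants.

*Proof.* We compute the successive projections onto the half-spaces of the round, and check that each satisfies all preceding inequalities. By Lemma 2(i), they are then the values of the maps $\Pi_j$.

*A single sweep.* Consider either sweep, started at a point $x^0$ with $m_k(x^0)=s_0>0$ and $p(x^0)\le\sigma's_0$. Let $\hat p=Q_\lambda^{-1}\nabla p$. Its norm is bounded away from zero, and it is orthogonal to $\hat m=(0,\mathbf 1_k/k)$, the gradient of $m_k$. The $i$th projection adds $\tau_i(\sigma_i\hat m-\hat p)$ for some $\tau_i\ge0$. Writing $\tau=\tau_1+\dots+\tau_i$, we have

$$p(x^i)=p(x^0)-\tau\|\hat p\|_\lambda^2,\qquad m_k(x^i)=s_0+O(\tau/k).$$

If $\tau_i>0$, the $i$th inequality is tight at $x^i$, so

$$\tau\big(\|\hat p\|_\lambda^2+O(1/k)\big)=p(x^0)-\sigma_is_0\le(\sigma'-\sigma'')s_0 .$$

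Hence $\tau=O(s_0)$, and $m_k(x^i)=s_0(1+O(1/k))>0$ throughout the sweep.

It follows that $x^i$ satisfies all earlier inequalities of the sweep, and violates the next by at most $O(s_0/N)$. Also, once one inequality is tight, the next is violated. The final value of $\tau$ is therefore

$$\tau=\frac{(p(x^0)-\sigma''s_0)_+}{\|\hat p\|_\lambda^2+O(1/k)}, \tag{8}$$

and the last inequality is tight if $\tau>0$.

Each bounding hyperplane contains the origin, so each projection lowers $\|\cdot\|_\lambda^2$ by the square of the distance moved. The total loss is $O(s_0^2/N)$. For $N=1$ it equals

$$\frac{(p(x^0)-\sigma''s_0)_+^2}{\|\hat p\|_\lambda^2+(\sigma'')^2/k}. \tag{9}$$

*The sweep* (R1). Here $s_0=s$ and $p(x)=\nu_ks\langle g_k,\omega\rangle\le10\nu_ks$. Moreover,

$$p(x)-\sigma''s=\nu_ks\,h_k(\omega),\qquad\|\hat p\|_\lambda^2=\langle g_k,Q_\lambda^{-1}g_k\rangle+100\nu_k^2 .$$

Since $1/k=O(\nu_k^2)$, formula (8) shows that $w$ moves along a segment to $\nu_ks(\pi_k\omega+O(\nu_k^2))$. At the same time $t_{k+1}$ rises from $0$ to $O(\nu_k^2s)$.

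*The sweep* (R2). This sweep leaves $w$ fixed. Its $i$th step raises $t_{k+1}$ by $\tau_i$ and changes $m_k$ by at most $\tau_i/k$. So the inequalities (R1) remain satisfied. For large $k$ the sweep starts with $t_{k+1}<m_k$, and hence ends with $t_{k+1}=m_k$. Thus (R3) causes no movement.

*Conclusion.* Throughout the round, $t_1=\dots=t_k=s(1+O(1/k))$ and $\|w\|\le\nu_ks(5/2+O(\nu_k^2))$. By (7), all points lie in $C_{j(k)}$ when $k$ is large. The final point is a state of order $k+1$, and it has the stated reading because $\nu_{k+1}/\nu_k=1+O(1/k)$. Finally, $\|x\|_\lambda^2=s^2(k+O(1))$. A sweep in $k$ steps loses $O(s^2/k)$, and the loss from (R1) in a test is given by (9). ■

*Proof of Theorem 3.* The gradient of $f$ is nonexpansive because $\sum\epsilon_j\le1$. Fix $\lambda$ and $c$. Take a large $k_0\equiv1\pmod9$, and put

$$\xi=(0,\mathbf 1_{k_0}/\sqrt{k_0}),\qquad j=j(k_0).$$

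We follow the points $\Pi_l\cdots\Pi_{j+1}(\xi)$ for $l>j$.

First ignore the errors in Lemma 4. A cycle starting with reading $0$ has, after its first two rounds, the readings

$$(1-\theta,\ \theta,\ 0)\qquad\text{and}\qquad(1-\theta^2,\ \theta,\ \theta^2).$$

At the latter point the test function equals $(\theta-\alpha)(\alpha'-\theta)$, and the test moves the reading by at most $1/4$. The remaining six projections do not increase the Euclidean norm, and together they send every point of $\mathbb R^3$ to $0$. All these readings have norm less than $2$.

Now restore the errors. The maps $\pi_k$ are nonexpansive for $\|\cdot\|_\lambda$. So if a late cycle begins with a sufficiently small reading, Lemma 4 applies in all nine of its rounds. The cycle then ends with reading $O(\nu_k^2)$. The constant here does not depend on the initial reading, since the last six projections erase whatever precedes them. By induction, Lemma 4 applies in every round $k\ge k_0$, and a test of group $n$ begins with

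$$h_k(\omega)_+=\psi_n(\theta)+O(\nu_k^2),$$

uniformly in $k_0$. The series $\sum\nu_k^6/k$ and $\sum k^{-2}$ converge. Our grouping of the tests therefore gives

$$\sum_{k\ge k_0}r_k=\infty\iff\sum_n\psi_n(\theta)^2=\infty\iff\lambda\in D .$$

Suppose $\lambda\notin D$. Then $r_k$ is bounded by a summable sequence independent of $k_0$. For large $k_0$, all points $\Pi_l\cdots\Pi_{j+1}(\xi)$ thus have $\|\cdot\|_\lambda$-norm at least $1/2$. By (5), the orbit of $\xi$ under $P^f$ does not tend to $0$ in norm. Its weak limit is $0$, so it does not converge in norm.

Suppose $\lambda\in D$. Then $\Pi_l\cdots\Pi_{j+1}(\xi)\to0$, and (5) gives $\lim_n\|(P^f)^n(\xi)\|_\lambda\le2^{1-j}$. Let $x$ be finitely supported, and take $k_0$ beyond its support. By (7), $\Pi_j(x)=(w,s\mathbf 1_{k_0})$, where $0\le s\sqrt{k_0}\le\|x\|_\lambda$ and $|w_i|\le3s$. This point is within $O(k_0^{-1/2})\|x\|_\lambda$ of $s\sqrt{k_0}\,\xi$. Using (5) once more, with nonexpansiveness and positive homogeneity, we obtain

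$$\lim_{n\to\infty}\|(P^f)^n(x)\|_\lambda=O(2^{-j}+k_0^{-1/2})\,\|x\|_\lambda .$$

Letting $k_0\to\infty$ shows that the limit is zero. Finitely supported points are dense, so the iteration is norm-convergent. ■

## 5. Prescribing the Parameters of Strong Convergence

Let $\mathcal H=X\times\mathbb R$, which is isometric to $\ell^2$. Let $V$ be the hyperplane $X\times\{0\}$, and let $N_V=V\times V^\perp$ be its normal cone operator. Define a skew operator of rank two by

$$W(x,q)=(qe,\ -\langle e,x\rangle).$$

Given $f$ on $X$, write $\bar f(x,q)=f(x)$ and $\hat f(x,q)=f(x)+\frac12q^2$.

**Theorem 4.** Let $\Lambda\subseteq(0,\infty)$ be any $G_\delta$ set. There is a convex function $f$ with nonexpansive gradient such that $\Lambda(A,B)=\Lambda$ for each of the following pairs:

(a) $A=W$ and $B=\nabla\bar f+N_V$, where $B$ is a subdifferential;

(b) $A=W$ and $B=\nabla\hat f-W$, where both operators are Lipschitz continuous;

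(c) $A=N_V$ and $B=\nabla\bar f-W$, which gives the method of partial inverses.

In each case $A+B$ is maximal monotone, with unique zero $0$, and one may prescribe freely whether $A+B$ is norm-convergent. Whenever a Douglas-Rachford sequence $\{z^k\}$ for one of these pairs fails to converge in norm, so do the solution estimates $J_{\lambda B}(z^k)$.

*Proof.* Apply Theorem 3 with $D=\Lambda$ or $D=\Lambda\cup\{0\}$; both are $G_\delta$ sets. Since $W(V)\subseteq V^\perp$, we have $A+B=\nabla\bar f+N_V$ in cases (a) and (c). In case (b), $A+B=\nabla\hat f$. The resolvent of either sum acts on $x$ as $P^f_{0,1}$ and contracts $q$ to zero. So $A+B$ is norm-convergent exactly when $0\in D$.

In cases (a) and (b),

$$(I+\lambda^2W^*W)(x,q)=(Q_\lambda x,(1+\lambda^2)q).$$

Iteration (4) therefore gives $x^{k+1}=P^f_{\lambda,\lambda}(x^k)$ and $q^k\to0$. Corollary 2.2 and Theorem 3 show that $\Lambda(A,B)=\Lambda$.

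In case (c), formula (2) becomes

$$S_\lambda=\big\{\big((x,\lambda\langle e,x\rangle),\ (\lambda\nabla f(x)-\lambda qe,\ q)\big)\ \big|\ x\in X,\ q\in\mathbb R\big\}.$$

Let $U_\lambda x=(x,\lambda\langle e,x\rangle)$. Eliminating $q$ shows that $G_\lambda(x',q')=U_\lambda x$, where $Q_\lambda x+\lambda\nabla f(x)=x'+\lambda q'e$. So $G_\lambda$ maps into the range of $U_\lambda$, and

$$G_\lambda\circ U_\lambda=U_\lambda\circ P^f_{\lambda,\lambda},\qquad\|U_\lambda x\|=\|x\|_\lambda . \tag{10}$$

Again $\Lambda(A,B)=\Lambda$.

Finally, suppose that $u^k=J_{\lambda B}(z^k)$ converges in norm. In case (c), so does $z^k=u^k+\lambda Bu^k$. In cases (a) and (b), we have $z^{k+1}=u^k-\lambda Wv^k$ with $u^k-v^k=z^k-z^{k+1}\to0$, which gives the same conclusion. ■

Section 6 will show that nothing of this kind happens for two subdifferentials, the setting of the alternating direction method of multipliers (Gabay 1983). However, giving one scalar constraint its own penalty parameter brings the phenomenon back.

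**Corollary 4.1.** Let $R\subseteq(0,\infty)$ be a $G_\delta$ set. There is a convex function $f$ on $X$, with nonexpansive gradient, having the following property. The alternating direction method of multipliers for

$$\text{minimize } f(x)\quad\text{subject to}\quad x=v_1,\quad\langle e,x\rangle=v_2,$$

with blocks $x$ and $(v_1,v_2)$ and penalties $\lambda_1,\lambda_2$ on the two constraints, is norm-convergent if and only if $\lambda_2/\lambda_1\in R$.

*Proof.* The second block has zero cost. Hence the multipliers vanish after one iteration, and both constraints hold after two. From then on,

$$x^{k+1}=P^f_{\lambda,c}(x^k),\qquad\lambda^2=\lambda_2/\lambda_1,\quad c=1/\lambda_1 .$$

Every orbit of this map arises from a feasible start with zero multipliers. Apply Theorem 3 with $D=\{\lambda\ge0\mid\lambda^2\in R\}$. ■

In finite dimensions the construction affects iteration counts.

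**Corollary 4.2.** Let $F,F'\subset(0,\infty)$ be disjoint nonempty compact sets, and let $0<\eta<1$. There are integers $d$ and $n$ with the following property. For every $N$, there are a hyperplane $V\subset\mathbb R^d$, a Lipschitz monotone operator $B$ on $\mathbb R^d$ and a unit vector $z^0$ such that $0$ is the only zero of each $S_{\lambda,N_V,B}$, and

$$\|G_\lambda^n(z^0)\|\le\eta\quad\forall\,\lambda\in F',\qquad\qquad\|G_\lambda^N(z^0)\|\ge1-\eta\quad\forall\,\lambda\in F .$$

*Proof.* Carry out the construction with the open set $E=(0,1)\setminus\theta(F)$. Take $c=\lambda$, and measure iterates in $\|\cdot\|_\lambda$.

All $\psi_i$ vanish on $\theta(F)$. So, for large $k_0$, the points $\Pi_l\cdots\Pi_{j+1}(\xi)$ in the proof of Theorem 3 have norm at least $1-\eta/4$, for all $l>j$ and $\lambda\in F$. Each such point is fixed by $P^{f_l}$. Enlarging $k_0$ and using (5) for $f_l$, we see that the whole orbit of $\xi$ under $P^{f_l}$ has norm at least $1-\eta/2$.

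For $\lambda\in F'$, the norms $\|(P^f)^n(\xi)\|_\lambda$ decrease to zero. By Dini's theorem, some $n$ makes them all at most $\eta/4$. By (6), replacing $f$ by $f_l$, for a fixed large $l$, leaves them at most $\eta/2$.

Restrict $f_l$ to the coordinates it involves, and add $\frac\epsilon2\|x\|^2$. As in (6), a small enough $\epsilon>0$ changes the first $\max\{n,N\}$ iterates by at most $\eta/2$, uniformly on $F\cup F'$. Form the pair (c) for this function, and apply (10) with $z^0=U_\lambda\xi=(\xi,0)$. ■

## 6. Some Special Cases in Which the Parameter Is Irrelevant

A monotone operator $T$ is *angle-bounded* with constant $\kappa$ (Brézis and Browder 1975) if

$$\langle y_1-y_3,x_3-x_2\rangle\le\kappa\langle y_1-y_2,x_1-x_2\rangle\qquad\forall\,(x_1,y_1),(x_2,y_2),(x_3,y_3)\in T .$$

By cyclic monotonicity, subdifferentials have this property with $\kappa=1$. The operator $T$ is *cocoercive* if, for some $\mu>0$,

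$$\langle x_1-x_2,y_1-y_2\rangle\ge\mu\|y_1-y_2\|^2\qquad\forall\,(x_1,y_1),(x_2,y_2)\in T .$$

It is *strongly monotone* if $T^{-1}$ is cocoercive.

**Theorem 5.** Let $A$ and $B$ be maximal monotone, and let $A+B$ have a zero. Then $\Lambda(A,B)$ is either empty or $(0,\infty)$ in each of the following cases:

(i) both operators are angle-bounded;

(ii) at least one operator is cocoercive or strongly monotone.

*Proof.* Choose $u^*,b^*$ with $b^*\in Bu^*$ and $-b^*\in Au^*$. Replace $A$ by $A(\cdot+u^*)+b^*$ and $B$ by $B(\cdot+u^*)-b^*$. This only translates the iterates, so we may assume $0\in A0\cap B0$.

A step $z^+=G_\lambda(z)$ is described by $(u,b)\in B$ and $(v,a)\in A$ with

$$z=u+\lambda b,\qquad v+\lambda a=u-\lambda b,\qquad z^+=v+\lambda b=z-\lambda(a+b). \tag{11}$$

These linear relations imply

$$\|z\|^2-\|z^+\|^2=\|z-z^+\|^2+2\langle u,\lambda b\rangle+2\langle v,\lambda a\rangle . \tag{12}$$

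They also show that $z/\lambda\mapsto z^+/\lambda$ is the Douglas-Rachford step with parameter $1/\lambda$ for the pair $(-A^{-1}(-\,\cdot),B^{-1})$. This is the self-duality found by Eckstein (1989). Passing to the dual pair replaces $\Lambda(A,B)$ by its set of reciprocals. It preserves angle-boundedness, and it exchanges cocoercivity with strong monotonicity.

Below, tildes mark a second sequence, with parameter $\tilde\lambda$.

(i) Let $\kappa$ serve for both operators, and let $\lambda\le\tilde\lambda$. Angle-boundedness at $(0,0)$, $(u,b)$ and $(\tilde u,\tilde b)$ gives $\langle\tilde b,u-\tilde u\rangle\le\kappa\langle u,b\rangle$. Hence

$$\langle u-\tilde u,\lambda b-\tilde\lambda\tilde b\rangle=\lambda\langle u-\tilde u,b-\tilde b\rangle-(\tilde\lambda-\lambda)\langle u-\tilde u,\tilde b\rangle\ge-\kappa(\tilde\lambda-\lambda)\langle u,b\rangle ,$$

and likewise for $A$. Identity (12) also holds for the differences $u-\tilde u$, $\lambda b-\tilde\lambda\tilde b$, and so on, since they obey the same linear relations. Apply it to these differences and to the first sequence, and sum over the steps. When $\tilde z^0=z^0$, we obtain

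$$\|z^k-\tilde z^k\|^2\le\kappa\,(\tilde\lambda/\lambda-1)\big(\|z^0\|^2-\|z^k\|^2\big). \tag{13}$$

Since $\|z^k\|$ converges, restarting the second sequence at $z^j$ gives a bound that tends to zero as $j\to\infty$, uniformly in $k$. So $\tilde\lambda\in\Lambda(A,B)$ implies $\lambda\in\Lambda(A,B)$. Duality gives the same implication for $\lambda\ge\tilde\lambda$.

(ii) By duality, we may assume that one operator is cocoercive. Suppose it is $B$, and let $\lambda,\tilde\lambda$ be arbitrary. By (12), the sums $\sum\|a^k+b^k\|^2$ and $\sum\|b^k\|^2$ are finite, and hence so is $\sum\|a^k\|^2$.

Put $y=a+b$. By (11), $z=u+\lambda b=v+\lambda(a+2b)$. For any step of the first sequence and any step of the second, it follows that

$$\begin{aligned}
\langle y-\tilde y,z-\tilde z\rangle&\ge\mu\|b-\tilde b\|^2+\langle b-\tilde b,\lambda b-\tilde\lambda\tilde b\rangle+\langle a-\tilde a,\lambda(a+2b)-\tilde\lambda(\tilde a+2\tilde b)\rangle\\
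&\ge\mu\|\tilde b\|^2+\tilde\lambda\|\tilde y\|^2-C_2(\|a\|+\|b\|)(\|\tilde a\|+\|\tilde b\|)
\end{aligned}$$

for some constant $C_2$. The quantity $\mu\|\tilde b\|^2+\frac14\tilde\lambda\|\tilde y\|^2$ dominates a positive multiple of $(\|\tilde a\|+\|\tilde b\|)^2$. So (3) holds with $\gamma_k=\lambda$, $\tilde\gamma_l=\tilde\lambda$, $\delta=\tilde\lambda/4$, and $d_k$ a constant multiple of $(\|a^k\|+\|b^k\|)^2$. By restarting, $\tilde\lambda\in\Lambda(A,B)$ implies $\lambda\in\Lambda(A,B)$. If $A$ is the cocoercive operator, use $\mu\|a-\tilde a\|^2$ in place of $\mu\|b-\tilde b\|^2$. ■

Both alternatives occur: take $A=0$ and $B=\nabla f$, with $f$ from Theorem 3. Theorem 4 limits how far the hypotheses can be weakened. By case (a), it is not enough for one operator to be a subdifferential. By case (b), cocoercivity cannot be replaced by Lipschitz continuity, even of both operators.
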